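\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pp}{\mathsf{pp}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Computational differential privacy needs less noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the noise that a trusted curator must add to a real vector-valued
query on a database of size $n$. De~\cite{De12} showed that relaxing pure
differential privacy to approximate differential privacy can reduce this noise
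from $\Omega(n)$ to $o(n)$. We consider the next relaxation, in which privacy is
required only against efficient attackers. It is known not to help for queries
of logarithmic arity, and the tasks for which it was known to help ask the
curator to output a cryptographic proof or an obfuscated program.
Vadhan~\cite{Vad17} asked whether it helps for a task such as answering counting
queries.

We show that it does, under standard subexponential assumptions. In each of the
following cases, every efficient statistically private mechanism adds noise
$\Omega(n)$, while an efficient computationally private mechanism adds less:
\begin{itemize}
\item noise $O(1)$, for an explicit low-sensitivity query of polynomial arity;
\item noise $n^{1-\Omega(1/\log\log n)}$, for an explicit counting query of
polynomial arity;
\item noise $O(\log^3 n)$, for a family of Boolean counting queries of arity
$n^{O(\log\log n)}$ that are given to the mechanism as input.
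\end{itemize}
The main tool is an extraction argument. We construct queries for which any
accurate answer is either vulnerable to a fingerprinting attack or encodes, in
its rounding errors, a solution to an NP search problem of our choice.
\end{abstract}

\section{Introduction}
A curator who answers numerical questions about a confidential database has to
distort the answers. Beginning with Dinur and Nissim~\cite{DN03}, much work has
gone into finding how large the distortion must be, and how it depends on the
kind of query and the kind of privacy. De~\cite{De12} used this measure to
compare definitions. He gave a low-sensitivity query that requires linear noise
under pure differential privacy and sublinear noise under approximate
differential privacy. Some of the attacks in his paper, such as LP decoding, are
efficient, and others are not. This raises the question of whether some noise
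is needed only to stop attacks that nobody can run.

The question is made precise by computational differential
privacy~\cite{MPRV09}. When the data is split between two parties, this
relaxation is known to reduce the noise~\cite{MMPRTV10}. For a single curator,
the evidence pointed the other way. Groce, Katz and Yerukhimovich~\cite{GKY11}
showed that for outputs of constant dimension and $\ell_p$ error, an efficient
computationally private mechanism can be replaced by an efficient statistically
private one. Bun, Chen and Vadhan~\cite{BCV16} extended this, up to a constant
factor in the error, to logarithmic dimension. They also found a task that
separates the two notions for efficient mechanisms, in which the curator must
output a cryptographic proof. Ghazi {\it et al.}~\cite{GIKKM23} obtained a
separation from all statistically private mechanisms, under stronger
assumptions, with an obfuscated program as the output.
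Vadhan~\cite[Section~10]{Vad17} asked for an analogue of the separation
of~\cite{BCV16} with a natural measure of utility, such as the error in
answering counting queries. We give one. To our knowledge, no separation was
known for the noise added to a real vector-valued query.

We use the model of~\cite{De12}. A database is a histogram
$x\in(\mathbb{Z}^+)^d$ with $\|x\|_1\le n$. The universe size $d$ may be
exponential, so algorithms receive the sorted list of the elements of $x$, which
we call rows. Two databases are neighbors if $\|x-x'\|_1\le1$. A query of arity
$k$ is a map $F$ from databases to $\mathbb{R}^k$ such that every coordinate
changes by at most $1$ between neighbors. It is a counting query if it is
linear. A sequence of queries, one for each $n$, is \emph{explicit} if it is
computable in time $n^{O(1)}$. A mechanism is \emph{efficient} if it runs in time
$(nk)^{O(1)}$. Throughout, $n$ is sufficiently large and
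$$L=\lceil\log_2 n\rceil,\qquad s=2^{L^2}.$$
For all our queries, $s$ is superpolynomial in $nk$.

\begin{definition}[\cite{DMNS06,DKMMN06,MPRV09}]
A mechanism $M$ is $(\eps,\delta)$-differentially private if for all neighbors
$x,x'$ and every Boolean function $D$,
$$\Pr[D(M(x))=1]\le e^{\eps}\,\Pr[D(M(x'))=1]+\delta .$$
It is $\eps$-computationally private if this holds with $\delta=1/s$ for every
circuit $D$ of size at most $s$.
\end{definition}
The circuit may depend arbitrarily on $x$, $x'$ and the query. In our upper
bounds, $\eps\in(0,1]$ is any fixed constant. Our lower bounds hold even for
$(L,1/(nL^2))$-differential privacy, and we call a mechanism with this guarantee
\emph{weakly private}.

\begin{definition}
A mechanism adds noise at most $\eta$ if for every $x$, with probability at
least $0.99$, $\|M(x)-F(x)\|_\infty\le\eta$. It adds average noise at most $\eta$
if the same holds for $\|M(x)-F(x)\|_1/k$.
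\end{definition}

\begin{assumption}\label{ass}
There are perfectly binding non-interactive commitments, and non-interactive
witness-indistinguishable (NIWI) proofs for NP with perfect completeness and
soundness. For some $c>0$, at security parameter $\lambda$, no circuit of size
$2^{\lambda^c}$ breaks hiding or witness indistinguishability with advantage
$2^{-\lambda^c}$.
\end{assumption}
Both primitives follow from the subexponential decisional linear
assumption~\cite{GOS12}. They imply signatures~\cite{Rom90} and puncturable
pseudorandom functions~\cite{HILL99,GGM86,SW14} with the same form of security,
after decreasing $c$. Under Assumption~\ref{ass} we prove three results.

\begin{enumerate}
\item There is an explicit query of arity at most $n^{10}$ for which an
efficient computationally private mechanism adds noise $O(1/\eps)$, while every
efficient weakly private mechanism adds average noise $\Omega(n)$
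(Theorem~\ref{thm:lip}).
\item There is an explicit counting query of arity at most $n^6$ for which the
noise is $n^{1-\Omega(1/\log\log n)}$ in the first case and $\Omega(n)$ in the
second (Theorem~\ref{thm:count}).
\item There is a family of counting queries with entries in $\{0,1\}$, given to
the mechanism as input, for which the two amounts are $O(\log^3 n/\eps)$ and
$\Omega(n)$. Here $k=n^{O(\log\log n)}$ and $d=2^{(\log n)^{O(1)}}$
(Theorem~\ref{thm:family}).
\end{enumerate}
As in~\cite{De12}, the queries are designed for the purpose. As
in~\cite{BCV16}, the lower bounds are for efficient mechanisms. Whether
computational privacy can need less noise than \emph{every} statistically
private mechanism, for a query of polynomial arity, remains open.

The difficulty is that the accurate answers to a query form a convex set. If a
mechanism hides a ciphertext in its noise, we can usually average the ciphertext
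away and remain accurate. We therefore use the cryptographic object to decide
\emph{how to round}. Each row of our database places many tokens on a graph with
labelled edges, and the query asks for the heights of the tokens. Different rows
differ by moves along edges that carry only a few labels. A private mechanism
must round the heights so that these differences usually disappear, since
otherwise a fingerprinting attack applies. Such a rounding is a cut of the graph
that uses few labels. Averaging several roundings takes the union of their cuts,
and so destroys this property. We show that the cut can be read from a single
answer. Using the PCP theorem, we make every cut with few labels encode one of
the proofs of~\cite{BCV16}. Such a proof hides the row that produced it from an
efficient attacker, but not from an unbounded one.

Several ingredients come from earlier work. Lemma~\ref{lem:cert} is the
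construction of~\cite{BCV16}. Ullman and Vadhan~\cite{UV11} combined PCPs with
signatures to prove hardness for mechanisms that must output a synthetic
database, whereas our mechanisms may output any vector. The gap amplification in
Lemma~\ref{lem:graph} is the usual one for monotone formulas and label
cuts~\cite{ABMP01,ZCTZ11}. The fingerprinting calculation
follows~\cite{Tar03,BUV14,DSSUV15,PTU24}. Section~\ref{sec:count} uses the
two-out-of-three proofs of~\cite{Bit17,GHKW17}, and Section~\ref{sec:family} uses
Ullman's encrypted queries~\cite{Ull13}. The new step is the link between
private answers and cuts, in Lemmas~\ref{lem:test} and~\ref{lem:trace}.

\section{Lower bound by extraction arguments}\label{sec:lower}
\subsection{Certificates and cuts}
We start with two constructions, which are carried out in
Appendices~\ref{app:cert} and~\ref{app:graph}. The first provides a search
problem whose solutions identify the person who found them, but only to an
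inefficient observer.

\begin{lemma}\label{lem:cert}
There are predicates ``$w$ is a witness for $\pp$'' and ``$h$ is a certificate
for $\pp$'' on strings of length $L^{O(1)}$, and a randomized algorithm
$\mathsf{Prove}$, all running in time $L^{O(1)}$. There is also a polynomial-time
algorithm $\mathsf{Setup}$ that outputs $\pp$ and witnesses $w_1,\dots,w_n$ for
it. They have the following properties.
\begin{enumerate}
\item For every $\pp$ and every witness $w$, $\mathsf{Prove}(\pp,w)$ is a
certificate.
\item For every $\pp$ and witnesses $w,w'$, no circuit of size $2^{L^3}$
distinguishes $\mathsf{Prove}(\pp,w)$ from $\mathsf{Prove}(\pp,w')$ with advantage
$2^{-L^3}$.
\item A circuit $\mathsf{Open}$ of size $2^{L^{O(1)}}$ maps $\pp$ and any
certificate to an element of $[n]$. For each $i$, a circuit of size $2^{L^3}$
that receives $\pp$ and $(w_j)_{j\ne i}$ from $\mathsf{Setup}$ outputs a
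certificate that opens to $i$ with probability at most $2^{-L^3}$.
\end{enumerate}
\end{lemma}

The second turns certificates into cuts.

\begin{lemma}\label{lem:graph}
There is a constant $\theta\in(1/2,1)$ such that for all integers
$t,\Lambda\ge1$ the following holds with some $\nu=\Lambda L^{O(t)}$. From $\pp$
one can construct a simple graph on a set $V$ of at most $\nu$ vertices, a label
for each edge, a distribution $\mu$ on the labels, terminals
$a_0,\dots,a_\Lambda\in V$, and a height $\hgt:V\to\{0,\dots,\Lambda\}$. We have
$\hgt(a_i)=i$, and the heights of adjacent vertices differ by at most $1$.
Moreover:
\begin{enumerate}
\item From any certificate one can sample a set $S$ of labels and a map
$\rd:V\to\{0,\dots,\Lambda\}$. Each label lies in $S$ with probability $2^{-t}$.
We have $\hgt-1\le\rd\le\hgt$, and $\rd$ agrees on the two ends of every edge
whose label is not in $S$.
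\item If $\mu(S)<\theta^t$ and deleting the edges with labels in $S$ disconnects
some two terminals, then one can compute a certificate from $S$.
\end{enumerate}
All these computations take time $\nu^{O(1)}$.
\end{lemma}

To \emph{draw a rounding} from a witness means to run $\mathsf{Prove}$ and then
sample $\rd$. We will always have $\Lambda\ge n^{1/20}$ and
$\nu\le n^{O(\log\log n)}$. Set
$$q=\lceil7\theta^{-t}\rceil,\qquad \zeta=q2^{-t}=\Theta\big((2\theta)^{-t}\big),
\qquad r=\nu^7,\qquad m=n^2L^5 .$$
A \emph{state} is an element of $V^r$, and we apply $\hgt$ and $\rd$ to states
coordinatewise. Two states $v,v'$ are \emph{close} if there is a set of at most
$q$ labels such that, for every $j$, either $v_j=v'_j$ or $v_jv'_j$ is an edge
with a label in the set. Since the graph is simple, closeness is easy to check.
For close states, a union bound gives
\begin{equation}\label{eq:split}
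\Pr[\rd(v)\ne\rd(v')]\le\zeta .
\end{equation}
When this event occurs, we say that the pair is \emph{split}.

\subsection{Reading a cut from the answers}
Fix $\pp$. Let $\pi$ be the average of the uniform distribution on $V$ and the
uniform distribution on the terminals. For a set $E$ of labels, define a
symmetric distribution $J_E$ on $V\times V$ with both marginals equal to $\pi$ as
follows. For $z\ne z'$, let $J_E(z,z')=1/(4\nu^2)$ if $zz'$ is an edge with a
label in $E$, and let it be $0$ otherwise. Put the remaining mass on the diagonal.
Since $\pi(z)\ge1/(2\nu)$, we have $J_E(z,z)\ge1/(4\nu)$.

A \emph{random move} is a triple $(E,v^0,v^1)$, where $E$ consists of $q$
independent samples from $\mu$, and the pairs $(v^0_j,v^1_j)$, $j\in[r]$, are
independent samples from $J_E$. The states $v^0$ and $v^1$ are close. Each of
them has distribution $\pi^r$ and, taken alone, is independent of $E$.

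Let $\xi=1/(100\nu)$. For $y\in[0,1]^r$, $\beta\in\{0,1\}$ and $J_E(z,z')>0$, put
$$u^\beta(z)=\frac1{r\pi(z)}\sum_{j:\,v^\beta_j=z}y_j,\qquad
A(z,z')=\frac1{rJ_E(z,z')}\sum_{j:\,(v^0_j,v^1_j)=(z,z')}y_j .$$
We use these averages in two procedures.
\begin{itemize}
\item The \emph{test} outputs $1$ if $|A(z,z')-A(z,z)|>2\xi$ for some $z,z'$ with
$J_E(z,z')>0$, and outputs $0$ otherwise.
\item The \emph{extractor} forms the set $S_y$ of labels of the edges $zz'$ with
$|u^1(z)-u^1(z')|>4\xi$. It runs the algorithm of Lemma~\ref{lem:graph}(2) on
$S_y$, and it succeeds if the result is a certificate.
\end{itemize}
We call $y$ \emph{$0$-consistent} if the test outputs $0$. We call it
\emph{$1$-consistent} if the test outputs $1$, or the extractor succeeds, or
$\|y-\hgt(v^1)/\Lambda\|_1>r/20$.

\begin{lemma}\label{lem:test}
Let $(E,v^0,v^1)$ be a random move and let $\beta\in\{0,1\}$. If $y\in[0,1]^r$ is
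independent of the move given $v^\beta$, then $y$ is $\beta$-consistent with
probability at least $0.99$.
\end{lemma}
\begin{proof}
Condition on $E$, $v^\beta$ and $y$. Then $A(z,z')$ is a sum of $r$ independent
terms in $[0,4\nu^2/r]$. Its mean is $u^0(z)$ if $\beta=0$, and $u^1(z')$ if
$\beta=1$. By Hoeffding's inequality, it deviates from its mean by more than
$\xi$ with probability at most $2\exp(-\xi^2r/(8\nu^4))=2e^{-\nu/80000}$. So with
probability $1-o(1)$, all the numbers $A(z,z')$ are within $\xi$ of their means.
If $\beta=0$, the test then outputs $0$.

Now let $\beta=1$. On the same event, the test outputs $1$ whenever $E$ meets
$S_y$. The set $S_y$ is a function of $(v^1,y)$, so it is independent of $E$.
Therefore
$$\Pr[\mu(S_y)\ge\theta^t\text{ and }E\cap S_y=\emptyset]\le e^{-q\theta^t}<0.001 .$$
By Hoeffding's inequality again, with probability $1-o(1)$ every $z$ occurs
$(1\pm\xi)r\pi(z)$ times in $v^1$. Assume this, and assume
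$\|y-\hgt(v^1)/\Lambda\|_1\le r/20$. It is enough to show that $S_y$ disconnects
two terminals, because then the extractor succeeds if $\mu(S_y)<\theta^t$.

The two assumptions give $\sum_z\pi(z)\,|u^1(z)-\hgt(z)/\Lambda|\le1/20+\xi\le0.06$.
Hence the average of $|u^1(a_i)-i/\Lambda|$ over $0\le i\le\Lambda$ is at most
$0.12$. Suppose all terminals remain connected. Then each $a_i$ is joined to
$a_0$ by a path of fewer than $\nu$ edges, along each of which $u^1$ changes by at
most $4\xi$. Thus $|u^1(a_i)-u^1(a_0)|\le0.04$, and the average of
$|u^1(a_0)-i/\Lambda|$ is at most $0.16$. But every real number has average
distance at least $1/4$ from the points $i/\Lambda$, a contradiction.
\end{proof}

\subsection{Tracing a row}
All our lower bounds use the following experiment.
\begin{itemize}
\item Run $\mathsf{Setup}$. From $\pp$, generate moves $(E_g,v^0_g,v^1_g)$ for
$g\in[m]$ and an auxiliary string, by a randomized circuit of size at most $s$.
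We call $g$ a \emph{group}. In the \emph{basic experiment}, the moves are
independent random moves and the auxiliary string is empty.
\item Independently, for each $g$, draw $\omega_g\in\mathbb{R}$ with density
$\rho(\omega)=e^{-|\omega|/(100L)}/(200L)$ and put $p_g=1/(1+e^{-\omega_g})$. Draw
independent bits $c_{1g},\dots,c_{ng}$ with mean $p_g$.
\item The $i$th \emph{record} is $(w_i,R_i)$, where
$R_i=(v_g^{c_{ig}})_{g\in[m]}\in V^{mr}$.
\end{itemize}
We ignore errors of $2^{-L^4}$ that come from sampling with finitely many coins.

Given the outcome of the experiment and $y=(y_g)_{g\in[m]}\in[0,1]^{mr}$, we
define a set $\Tr(y)\subseteq[n]$ of accused rows. Let $X_g$ be the output of the
test on $y_g$ and the $g$th move. We accuse each $i$ for which
$$Z_i=\sum_{g=1}^m X_g\,(c_{ig}-p_g)>\kappa,\qquad\text{where }\kappa=\frac m{800nL}.$$
We also run the extractor in every group. If it succeeds in some group, we
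accuse the index to which the first certificate opens. Once the outcome of the
experiment is fixed, $\Tr$ is computed by a circuit of size $2^{L^{O(1)}}$.

\begin{lemma}\label{lem:trace}
Let $y\in[0,1]^{mr}$ be computed by a randomized algorithm from $\pp$, the
auxiliary string and the records.
\begin{enumerate}
\item Suppose that $\|y-\hgt(R_1)/\Lambda\|_1\le mr/1000$ with probability at
least $0.99$, and that for all $g$ and $\beta$,
\begin{equation}\label{eq:cons}
\Pr[\,y_g\text{ is $\beta$-consistent}\mid c_{1g}=\dots=c_{ng}=\beta\,]\ge0.98 .
\end{equation}
Then $\sum_i\Pr[i\in\Tr(y)]\ge1/(800L)$. In the basic experiment,
\eqref{eq:cons} always holds.
\item If the algorithm is a circuit of size $s^2$ that does not receive the $i$th
record, then $\Pr[i\in\Tr(y)]\le2/s$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the basic experiment, if all the bits of group $g$ equal $\beta$, then the
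algorithm sees the $g$th move only through $v^\beta_g$. So \eqref{eq:cons}
follows from Lemma~\ref{lem:test}.

For the first part, we may assume that the probability that the extractor
succeeds in some group is at most $0.01$, since otherwise we are done. Let
$\beta_g=\one[\omega_g>0]$. The probability that some $c_{ig}$ differs from
$\beta_g$ is at most
$$\E\min\{1,ne^{-|\omega_g|}\}\le\frac{\ln n+1}{100L}\le0.01 .$$
By Markov's inequality, the expected fraction of groups in which $y$ has
$\ell_1$ error more than $r/20$ is at most $0.03$. Together with \eqref{eq:cons},
this shows that the average over $g$ of $\Pr[X_g\ne\beta_g]$ is at most $0.07$.

Let $G(\omega)=\E[X_g\mid\omega_g=\omega]$. Given the bits of group $g$, the bit
$X_g$ is independent of $\omega_g$. Given $\omega_g=\omega$, these bits have
probability $e^{\omega\sum_ic_{ig}}/(1+e^\omega)^n$. Differentiating, we get
$G'(\omega)=\E[X_g\sum_i(c_{ig}-p_g)\mid\omega_g=\omega]$. Integration by parts
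gives
$$\E\Big[X_g\sum_i(c_{ig}-p_g)\Big]=-\int G\rho'
=\frac{\E[X_g\,\mathrm{sign}(\omega_g)]}{100L}
=\frac{1/2-\Pr[X_g\ne\beta_g]}{100L}.$$
Hence $\sum_i\E Z_i\ge m/(400L)$. On the other hand, $Z_i\le m$, so
$\sum_iZ_i\le n\kappa+m|\Tr(y)|$. The first part follows.

For the second part, condition on $y$ and on the whole experiment except the bits
$c_{i1},\dots,c_{im}$. The $X_g$ are then fixed, and these bits are independent
with means $p_g$. So $\Pr[Z_i>\kappa]\le e^{-2\kappa^2/m}=e^{-L^3/320000}\le1/s$.
Finally, a circuit of size $2^{L^3}$ that is given $\pp$ and $(w_j)_{j\ne i}$ can
generate the other records, compute $y$ and run the extractor. By
Lemma~\ref{lem:cert}, it finds a certificate that opens to $i$ with probability
at most $2^{-L^3}$.
\end{proof}

We will apply the lemma in the same way each time. The experiment determines a
database $x$ with one row for each record. A fixed rescaling of $M(x)$ gives $y$,
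and the same rescaling of the answer on $x$ without its $i$th row gives
$y^{(i)}$. Suppose that $y$ satisfies the hypotheses of the first part, and that
$\Pr[i\in\Tr(y^{(i)})]\le3/s$ for all $i$. If $M$ were weakly private, we could
fix all the randomness except that of $M$, apply privacy to the event $i\in\Tr$,
average, and sum over $i$. This would give
\begin{equation}\label{eq:contra}
\frac1{800L}\le\frac{3ne^L}{s}+\frac1{L^2},
\end{equation}
which is false for large $n$.

\section{Linear separation for low-sensitivity queries}
The goal of this section is the following theorem.

\begin{theorem}\label{thm:lip}
Under Assumption~\ref{ass}, there is an explicit query of arity at most $n^{10}$
with the following properties.
\begin{enumerate}
\item An efficient $\eps$-computationally private mechanism adds noise
$O(1/\eps)$.
\item No weakly private mechanism of circuit size $s$ adds average noise at most
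$n/40000$.
\end{enumerate}
\end{theorem}

We first collect the tools that all our mechanisms use. Put $\delta_0=s^{-2}$,
and call a subroutine \emph{$\eps$-private} if it is
$(\eps,O(\delta_0))$-differentially private. We describe the subroutines with
real-valued noise. Rounding their outputs and sampling with finite precision
costs $O(1)$ in the noise and $O(\delta_0)$ in privacy.

\begin{fact}[Stable histogram~\cite{KKMN09,Vad17}]\label{fact:hist}
There is an efficient $\eps$-private algorithm that takes a multiset of at most
$n$ strings and reports some of the strings that occur, with estimated counts.
Taking unreported counts to be $0$, all the estimates are within $O(L^2/\eps)$ of
the true counts with probability $1-o(1)$.
\end{fact}

The next lemma is an instance of propose-test-release~\cite{DL09}, and is proved
in Appendix~\ref{app:select}. For a multiset of strings in $\Sigma^m$, the
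\emph{count} of $(g,\sigma)$ is the number of strings whose $g$th symbol is
$\sigma$. Our symbols will be rounded states.

\begin{lemma}\label{lem:select}
Let $B\ge1$ and $\tau\ge C\sqrt B\,L^2/\eps$, where $C$ is a large constant. There
is an efficient $\eps$-private algorithm that takes at most $n$ strings in
$\Sigma^m$ and outputs a list of pairs $(g,\sigma)$. If at most $B$ pairs have
counts in $[\tau,4\tau]$, then with probability $1-O(\delta_0)$ the list contains
every pair with count at least $3\tau$ and no pair with count at most $2\tau$.
\end{lemma}

Each of our mechanisms $M$ draws at most $n$ roundings from witnesses found in
the database. Let $M^*$ be the inefficient mechanism that draws each rounding
from the lexicographically first witness for the same $\pp$ instead.

\begin{claim}\label{clm:sim}
If $M$ is efficient and $M^*$ is $\eps$-private, then $M$ is
$\eps$-computationally private.
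\end{claim}
\begin{proof}
Fix $x$, and replace the certificates one at a time, with all the witnesses
involved as advice. By Lemma~\ref{lem:cert}, a circuit of size $s$ distinguishes
$M(x)$ from $M^*(x)$ with advantage at most $n2^{-L^3}$. So $M$ satisfies the
privacy inequality with additive term $O(\delta_0+n2^{-L^3})\le1/s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Take $\Lambda=n$, and take $t=O(\log L)$ such that $\zeta\le L^{-10}$. Then
$\nu=n^{1+o(1)}$ and $k=mr\le n^{10}$.

A row is a string $(\pp,w,R)$. It is valid if $w$ is a witness for $\pp$ and $R$
is a list of $m$ states of the graph of $\pp$. Invalid rows are ignored. Define
$$W(x)=\max_{\pp}\ \min_{g\in[m]}\ \max_{v,v'\text{ close}}
\#\{\text{valid rows with this $\pp$ whose $g$th state is $v$ or $v'$}\}-0.9n .$$
The function $W$ is $1$-Lipschitz and at most $0.1n$. It is computable in
polynomial time, because only parameters and states that occur in $x$ matter.
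If $W(x)\le0$, let $F(x)=0$. Otherwise the maximizing $\pp$ is unique. Let
$v_g(x)$ be the most frequent $g$th state among its rows, with ties broken
lexicographically, and let
$$F(x)=\frac{W(x)}{2n}\,\big(\hgt(v_g(x))\big)_{g\in[m]} .$$
To see that $F$ is a query, consider neighbors $x,x'$. If $W\le0$ at one of them,
then every coordinate of $F$ is at most $1/2$ at the other. Otherwise they have
the same $\pp$, and $v_g(x)$ and $v_g(x')$ each occur more than $0.45n-1$ times in
$x$. So both belong to the maximizing close pair for $x$, and their heights
differ by at most $1$. Each coordinate of $F$ then changes by at most $1/2+1/20$.

\emph{The mechanism.} It has three steps, each with privacy parameter $\eps/3$.
\begin{itemize}
\item Apply Fact~\ref{fact:hist} to the strings $\pp$ of the valid rows. Choose one
with estimated count above $0.8n$, and output $0$ if there is none.
\item Draw a rounding from the witness in a valid row with this $\pp$. Apply
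Lemma~\ref{lem:select} to the strings $\rd(R)$ of all such rows, with $\tau=n/10$
and $B=2000n^2L^{-5}$. Let $\ell_g$ be the first symbol listed for group $g$, or
$0$ if there is none.
\item Add Laplace noise of scale $3/\eps$ to $W(x)$ to get $\widetilde W$, and
output $\max\{\widetilde W,0\}\,\ell/(2n)$.
\end{itemize}
In $M^*$, the distribution of the rounding depends only on the output of the
first step. So $M^*$ is $\eps$-private by composition, and Claim~\ref{clm:sim}
applies.

With probability $0.999$, we have $|\widetilde W-W(x)|=O(1/\eps)$. This bounds the
error when $W(x)\le0$. If $W(x)>0$, the first step finds the right $\pp$ with
probability $1-o(1)$. Fix a maximizing close pair in each group. By
\eqref{eq:split} and Markov's inequality, with probability $0.999$ at most
$1000m\zeta\le B/2$ of these pairs are split. Only the two roundings of a split
pair can have counts in $[\tau,4\tau]$, so Lemma~\ref{lem:select} applies. In each
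group some symbol is listed, and every listed symbol is the rounding of a member
of the pair. Thus $\|\ell_g-\hgt(v_g(x))\|_\infty\le2$, and the error is
$O(1/\eps)$.

\emph{The lower bound.} Run the basic experiment, and let $x$ consist of the rows
$(\pp,w_i,R_i)$. Then $W(x)=0.1n$, so $20F(x)/n$ is within $1/n$ of
$\hgt(R_1)/\Lambda$ in each coordinate. Let $y$ be $20M(x)/n$, clipped to
$[0,1]^{mr}$. If $M$ adds average noise at most $n/40000$, then
Lemma~\ref{lem:trace}(1) applies to $y$. Lemma~\ref{lem:trace}(2) applies to each
$y^{(i)}$. By \eqref{eq:contra}, $M$ is not weakly private.
\end{proof}

\subsubsection*{Consequences of the linear separation}
The upper bound is for the largest error and the lower bound is for the average
error. So the separation holds in every normalized $\ell_p$ norm, and the
conversions of~\cite{GKY11,BCV16} do not extend to polynomial dimension for any
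$p$. The gap is also as large as possible, since a constant answer has noise $n$
for every query.

The accuracy analysis applies equally to $M^*$. So this query has a
statistically private mechanism with noise $O(1/\eps)$, whose output can be
imitated efficiently, but it has no efficient one with noise $o(n)$. In
particular, the size restriction in the lower bound cannot be dropped.

Finally, the lower bound uses privacy only against $\Tr$. For efficient
mechanisms, the noise therefore jumps from $O(1)$ to $\Omega(n)$ when the size of
the attacker grows from $2^{L^2}$ to $2^{L^{O(1)}}$.

\section{Separation for counting queries}\label{sec:count}
The query of the last section vanishes on databases whose rows are not close to
one another. A linear query cannot test this. Instead, each row will prove that
it is close to the other rows with the same tag, and different tags will
contribute to nearly disjoint sets of coordinates.

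\begin{theorem}\label{thm:count}
Under Assumption~\ref{ass}, there is an explicit counting query of arity at most
$n^6$, with entries in $[0,1]$, that has the following properties.
\begin{enumerate}
\item An efficient $\eps$-computationally private mechanism adds noise
$n^{1-\Omega(1/\log\log n)}$.
\item No weakly private mechanism of circuit size $s$ adds noise at most $n/2000$.
\end{enumerate}
\end{theorem}

We need one more standard tool.

\begin{fact}[Numeric sparse vector~{\cite[Section~3.6]{DR14}}]\label{fact:sparse}
Let $H$ be an efficiently computable query of arity $n^{O(1)}$, and let $a\ge0$.
There is an efficient $\eps$-private mechanism with the following property. If at
most $n$ coordinates of $H(x)$ exceed $a$ in absolute value, then its error is at
most $a+O(\sqrt n\,L^2/\eps)$ with probability $0.999$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Take $\Lambda=\lceil n^{1/20}\rceil$ and $t=\lfloor c_0L/\log L\rfloor$, with
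$c_0>0$ small enough that $\nu\le n^{1/10}$. Then $r\le n^{0.7}$ and
$\zeta=n^{-\Theta(1/\log\log n)}$. Put $\alpha=n\zeta^{1/4}$. Commitments and
pseudorandom functions have security parameter $\lceil L^{4/c}\rceil$. The proofs
in the rows have a polynomial security parameter, at least the size of their
statements.

A key $K$ of a puncturable pseudorandom function determines a move for every
group $g$. We expand the value of the function at $g$ with a pseudorandom
generator, and use the result as the coins for sampling a random move. Whatever
the coins, the two states are close. The punctured key $K\{g^*\}$ determines the
same moves for all $g\ne g^*$, and the value at $g^*$ remains pseudorandom given
$K\{g^*\}$. A \emph{plan} is a pair $(g^*,K\{g^*\})$ with $0\le g^*\le m$. A list
$R$ of $m$ states \emph{follows} the plan if, for each $g\ne g^*$, its $g$th state
is one of the two states of the $g$th move.

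A \emph{tag} is a string $T=(\pp,C_1,C_2,C_3)$ of length $L^{O(1)}$. A valid row
consists of a tag, a witness for its $\pp$, a list $R$ of $m$ states, and an
accepting NIWI proof of the statement
\begin{center}
``at least two of $C_1,C_2,C_3$ are commitments to plans that $R$ follows.''
\end{center}
Let $\mathbb{F}$ be a prime field of size between $mr$ and $2mr$, and regard $[mr]$
as a subset of $\mathbb{F}$. Regard the bits of $T$ as the coefficients of a
polynomial over $\mathbb{F}$. The coordinates of the query are the pairs
$(j,b)\in[mr]\times\mathbb{F}$, so $k\le n^6$. A valid row contributes
$$\one[T(j)=b]\cdot\hgt(R)_j/\Lambda$$
to coordinate $(j,b)$. Invalid rows contribute nothing.

Consider the valid rows with a given tag. Call a group \emph{free} if it is the
index $g^*$ of one of the committed plans. By binding, there are at most three
plans and three free groups. By soundness, any two of the rows follow a common
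plan. So in a group that is not free, the states of any two rows form one of at
most three fixed close pairs, or are equal. In particular, there are at most six
states, and their heights differ by at most $1$. If none of the three pairs is
split, they all have the same rounding.

\emph{The mechanism.} Again there are three steps, each with parameter $\eps/3$.
\begin{itemize}
\item Apply Fact~\ref{fact:hist} to the tags of the valid rows. Call $T$
\emph{heavy} if its estimated count $\widetilde N_T$ is at least $\alpha$.
\item For each heavy tag, draw a rounding from the witness in one of its rows.
Apply Lemma~\ref{lem:select} to the strings $\rd(R)$ of its rows, with
$\tau=\alpha/100$ and $B=40000m\zeta^{3/4}$. Form $\ell_T\in\mathbb{Z}^{mr}$ from
the first symbol listed in each group, using $0$ if there is none.
\item Let $\widehat F_{j,b}=\sum_{T\text{ heavy}}\one[T(j)=b]\,
\widetilde N_T\,(\ell_T)_j/\Lambda$. Apply Fact~\ref{fact:sparse} to
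$F-\widehat F$ with $a=5\alpha$, and add the result to $\widehat F$.
\end{itemize}
The condition of Lemma~\ref{lem:select} holds because $\zeta^{-1/8}$ exceeds every
power of $L$. In $M^*$, each row affects only one of the calls in the second
step. So $M^*$ is $\eps$-private, and Claim~\ref{clm:sim} applies.

We turn to accuracy. With probability $1-o(1)$, every heavy tag has at least
$\alpha/2=50\tau$ rows and every other tag has at most $2\alpha$ rows. There are
then at most $2\zeta^{-1/4}$ heavy tags. By \eqref{eq:split} and Markov's
inequality, with probability $0.999$ they have at most $6000m\zeta^{3/4}$ split
pairs in total. A count in $[\tau,4\tau]$ can occur only in a free group or in a
group with a split pair. So each heavy tag has at most
$3n/\tau+36000m\zeta^{3/4}\le B$ such counts, and Lemma~\ref{lem:select} applies.
In each group that is not free, some symbol has count at least $50\tau/6$, and
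$\ell_T$ is within $2$ of the heights in every row with tag $T$.

It follows that, apart from at most $6r\zeta^{-1/4}$ coordinates that come from
free groups, $\widehat F$ approximates the contribution of the heavy tags to within
$$2n/\Lambda+O(\zeta^{-1/4}L^2/\eps)\le\alpha .$$
Now suppose that the other tags contribute more than $4\alpha$ to a coordinate
$(j,b)$. Then there are at least $4\alpha\cdot2\alpha$ ordered pairs of rows whose
tags are distinct and both take the value $b$ at $j$. Distinct tags agree at only
$L^{O(1)}$ points, so there are at most $n^2L^{O(1)}/\alpha^2=n^{o(1)}$ such
coordinates. Hence at most $n$ coordinates of $F(x)-\widehat F$ exceed $5\alpha$ in
absolute value, and the final error is at most $6\alpha$.

\emph{The lower bound.} In the experiment, let the auxiliary string be a random
key $K$, and use the moves that it determines. Let $C_1,C_2,C_3$ be independent
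commitments to the plan $(0,K\{0\})$. Let the $i$th row of $x$ consist of $T$,
$w_i$, $R_i$ and a proof that uses the openings of $C_1$ and $C_2$. Let $y_j$ be
$M(x)_{j,T(j)}/n$, clipped to $[0,1]$. If $M$ adds noise at most $n/2000$, then
with probability $0.99$, $y$ is within $1/2000+1/\Lambda$ of $\hgt(R_1)/\Lambda$ in
every coordinate. Lemma~\ref{lem:trace}(2) applies to each $y^{(i)}$. To reach the
contradiction \eqref{eq:contra}, it remains to check \eqref{eq:cons}.

Fix $g$, and fix all the bits $c_{ig'}$, with those of group $g$ equal to $\beta$.
Every $R_i$ also follows the plan $(g,K\{g\})$. We change the experiment in the
following order.
\begin{itemize}
\item Make $C_3$ a commitment to this plan, and then make all the proofs use
$C_1,C_3$.
\item Do the same to $C_2$, and then make all the proofs use $C_2,C_3$.
\item Do the same to $C_1$.
\item Replace the coins of the $g$th move by uniform coins.
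\end{itemize}
Each commitment is changed while its opening is unused. After the third step,
the only information about $K$ in use is $K\{g\}$ and the coins of the $g$th
move. Also, $\beta$-consistency is decided by a circuit of size $s^{O(1)}$. So by
hiding, witness indistinguishability and pseudorandomness, its probability
changes by $o(1)$ in total. In the final experiment, the $g$th move is a random
move, and $x$ depends on it only through $v_g^\beta$. Lemma~\ref{lem:test} now
gives \eqref{eq:cons}.
\end{proof}

\section{Exponential separation for a family of counting queries}\label{sec:family}
We now let the mechanism receive, along with the database, a circuit describing a
query $F$ from a family $\mathcal F$. Privacy and accuracy are required for every
$F\in\mathcal F$ and every database. In this setting we get Boolean queries, a
small universe and a much larger gap.

\begin{theorem}\label{thm:family}
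Under Assumption~\ref{ass}, there is a family of counting queries with entries in
$\{0,1\}$, with $k=n^{O(\log\log n)}$ and $d=2^{L^{O(1)}}$, described by circuits of
size $k^{O(1)}$, that has the following properties.
\begin{enumerate}
\item An efficient $\eps$-computationally private mechanism adds noise
$O(L^3/\eps)$.
\item No weakly private mechanism of circuit size $s$ adds average noise at most
$n/2000$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\Lambda=n$, and take $t=O(L)$ such that $m\zeta\le1/1000$. Then
$k=mr=n^{O(\log\log n)}$. Choose $\lambda=L^{O(1)}$ such that $2^{\lambda^c}$ exceeds
$2^{L^4}$ times the size of $\Tr$.

Start from any outcome of the basic experiment. For each $i$, choose a key
$K_i\in\{0,1\}^\lambda$ and a commitment $C_i$ to it, with opening $o_i$. Mask the
record $(w_i,R_i)$ with a pseudorandom string generated from $K_i$. The
description of the query consists of $\pp$, the commitments and the masked
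records. The family $\mathcal F$ consists of all the queries obtained in this way.

A row is a triple $(i,K,o)$ with $i\in[n]$. It is valid if $o$ opens $C_i$ to $K$.
In that case $K=K_i$, so the $i$th record can be recovered. A valid row
contributes $\one[i\le\hgt(R_i)_j]$ to coordinate $j\in[mr]$, and an invalid row
contributes nothing.

\emph{The mechanism.} Let $N_i$ be the number of valid rows with index $i$. If
there is a valid row, draw a rounding from its witness. Then run three
subroutines, each with parameter $\eps/3$.
\begin{itemize}
\item Apply Fact~\ref{fact:hist} to the strings $\rd(R_i)$ of the valid rows. Let
$\ell$ be the first string reported, and output $0$ if there is none.
\item Apply Fact~\ref{fact:hist} to the strings $(i,R_i)$ of the valid rows.
\item Estimate all the prefix sums of $N_1,\dots,N_n$, by adding Laplace noise of
scale $O(L/\eps)$ to the sums over dyadic intervals~\cite{DNPR10,CSS11}. With
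probability $0.999$, all the errors are $O(L^3/\eps)$.
\end{itemize}
The rounding is irrelevant when there is no valid row, so we may regard $M^*$ as
drawing it independently of $x$. Thus $M^*$ is $\eps$-private, and
Claim~\ref{clm:sim} applies.

By \eqref{eq:split}, with probability $0.999$ no move is split. All the $R_i$ then
have the same rounding. If the first subroutine is accurate and reports nothing,
there are only $O(L^2/\eps)$ valid rows, and the answer $0$ is good enough.
Otherwise $\hgt(R_i)_j\in\{\ell_j,\ell_j+1\}$ for all $i$ and $j$, and so
$$F(x)_j=\sum_{i\le\ell_j}N_i+N_{\ell_j+1}\cdot\one\big[\hgt(R_{\ell_j+1})_j=\ell_j+1\big],$$
where the last term is absent if $\ell_j=n$. The third subroutine estimates the
sum. The second estimates the last term to within $O(L^2/\eps)$, if we use $0$ when
the index $\ell_j+1$ is not reported. The mechanism outputs the sum of these two
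estimates.

\emph{The lower bound.} Generate the query from the basic experiment, with
independent uniform keys. Let $x$ consist of the rows $(i,K_i,o_i)$, and let $y$ be
$M(x,F)/n$, clipped to $[0,1]^{mr}$. In each coordinate, the heights of all the
$R_i$ lie in a set of two consecutive integers, and $F(x)$ lies in the same set.
So Lemma~\ref{lem:trace}(1) applies to $y$.

When the $i$th row is removed, $M$ sees neither $K_i$ nor $o_i$. Fix the outcome
of the experiment. Replace $C_i$ by a commitment to zeros, and then replace the
$i$th mask by a uniform string. By the choice of $\lambda$, this changes
$\Pr[i\in\Tr(y^{(i)})]$ by at most $1/s$. The input of $M$ can now be generated
without the $i$th record, so Lemma~\ref{lem:trace}(2) applies. Hence
$\Pr[i\in\Tr(y^{(i)})]\le3/s$ in the original experiment, and \eqref{eq:contra}
completes the proof.
\end{proof}

\appendix
\section{Construction of the certificates}\label{app:cert}
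\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Commit to strings bit by bit, with security parameter
$\lambda_1=\lceil L^{4/c}\rceil$. Each committed bit can be found by exhaustive
search in time $2^{L^a}$, for some constant $a\ge4$. Use signatures with security
parameter $\lambda_2=\lceil L^{(a+1)/c}\rceil$. The algorithm $\mathsf{Setup}$
generates a key pair and lets $\pp$ be the verification key. A witness is an index
$i\in[n]$ together with a signature on $i$ that is accepted under $\pp$, and $w_i$
is such a pair for the index $i$.

A certificate consists of two commitments and an accepting NIWI proof that at
least one of them contains a witness. The security parameter of the proof is
$L^{O(1)}$, and is at least $\lambda_1$ and the size of the statement. The
algorithm $\mathsf{Prove}$ commits to $w$ twice and uses the first opening in the
proof. This gives the first property.

To pass from $w$ to $w'$, change the second commitment, switch the proof to the
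second opening, change the first commitment, and switch the proof back. This
takes $L^{O(1)}$ elementary steps, each with advantage at most $2^{-L^4}$, which
gives the second property.

The circuit $\mathsf{Open}$ finds both committed strings and returns the index in
the first one that is a witness. One of them is, by perfect soundness and binding.
A certificate that opens to $i$ thus yields a signature on $i$, by a circuit of
total size less than $2^{L^{a+1}}$. If only signatures on other indices were given,
this is a forgery. The third property follows.
\end{proof}

\section{Construction of the labelled graph}\label{app:graph}
We use the PCP theorem in the following form.

\begin{theorem}[PCPs of proximity~\cite{BGHSV06,Din07}]
For every $\gamma_0>0$ there are $\gamma\in(0,1)$ and a polynomial-time algorithm
that maps a circuit to a 3CNF formula in the inputs of the circuit and some
auxiliary variables. Every accepted input extends, in polynomial time, to a
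satisfying assignment. If an assignment violates less than a $\gamma$ fraction of
the clauses, then its input part is within relative Hamming distance $\gamma_0$ of
an accepted input.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Fix a binary code of polynomial length that can be efficiently encoded and
efficiently decoded from a constant fraction $\gamma_0$ of errors. Apply the
theorem to the circuit that accepts the encodings of the certificates for $\pp$.
We get a formula $\Phi$ of size $L^{O(1)}$. A certificate gives a satisfying
assignment of $\Phi$, and an assignment that violates less than a $\gamma$
fraction of the clauses gives a certificate.

Let $\mathcal L$ be the set of all literals on the variables of $\Phi$. Call
$S\subseteq\mathcal L$ \emph{covering} if it contains a literal of every clause,
and at least one of the two literals of every variable. Let $\varphi(S)=1$ if $S$
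or the set of its negations is covering. This is a monotone formula of size
$L^{O(1)}$. Let $\mu_1$ be the distribution on $\mathcal L$ that picks a random
clause, one of its three variables at random, and a random sign. Put
$\theta=1/2+\gamma/6$.

Suppose that $S$ is covering and $\mu_1(S)<\theta$. Then the sampled variable has
both its literals in $S$ with probability less than $\gamma/3$. So less than a
$\gamma$ fraction of the clauses contain such a variable. An assignment whose true
literals all lie in $S$ satisfies all the other clauses, and gives a certificate.
Since $\mu_1$ is invariant under negation, every $S$ with $\varphi(S)=1$ and
$\mu_1(S)<\theta$ gives a certificate.

The labels are the elements of $\mathcal L^t$, and $\mu=\mu_1^t$. For
$S\subseteq\mathcal L^t$ and $e\in\mathcal L$, let
$S^e=\{e'\in\mathcal L^{t-1}:(e,e')\in S\}$. Define $\varphi_1=\varphi$ and
$$\varphi_t(S)=\varphi(U),\qquad\text{where }U=\{e:\varphi_{t-1}(S^e)=1\}.$$
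This is a monotone formula of size $L^{O(t)}$. Suppose that $\varphi_t(S)=1$ and
$\mu(S)<\theta^t$. Then either $\mu_1(U)<\theta$, or some $e\in U$ has
$\mu_1^{t-1}(S^e)<\theta^{t-1}$. By induction, $S$ gives a certificate.

Turn $\varphi_t$ into a graph with two ends. A variable becomes a path of two
edges with that label, an AND becomes a parallel composition, and an OR becomes a
series composition. The graph is simple. By induction on the formula, deleting the
edges with labels in $S$ disconnects its ends exactly when $\varphi_t(S)=1$. Join
$\Lambda$ copies in series, with junctions and ends $a_0,\dots,a_\Lambda$. Give
height $i$ to $a_i$ and to the inner vertices of the copy between $a_i$ and
$a_{i+1}$. If $S$ disconnects two terminals, then it disconnects the ends of some
copy. This proves the second part of the lemma.

For the first part, take the satisfying assignment given by the certificate.
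Independently for each $i\in[t]$, let $S_i$ be either its set of true literals or
its set of false literals, with equal probability. Let
$S=S_1\times\dots\times S_t$. Then $\varphi_t(S)=1$, and each label lies in $S$ with
probability $2^{-t}$. After the edges with labels in $S$ are deleted, each
component contains at most one terminal. So the heights in a component differ by
at most $1$. Let $\rd(z)$ be the least height in the component of $z$.
\end{proof}

\section{Private selection with few contested coordinates}\label{app:select}
\begin{proof}[Proof of Lemma~\ref{lem:select}]
By adding unused symbols, we may assume that $\Sigma$ is infinite. Let
$I=[2\tau,3\tau]$. Consider the distances from the counts of all pairs to $I$, and
let $\Delta(x)$ be the $(\lfloor B\rfloor+1)$st smallest of them. The function
$\Delta$ is $1$-Lipschitz and efficiently computable. The algorithm has two steps.
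\begin{itemize}
\item Add Laplace noise of scale $2/\eps$ to $\Delta(x)$. If the result is less
than $\tau/2$, output the empty list.
\item For each pair with a positive count, project the count onto $I$ and add
Gaussian noise of standard deviation $\tau/(20L)$. List the pair if the result
exceeds $2.5\tau$.
\end{itemize}
For large $C$, the Laplace noise is at least $\tau/2-1$ in absolute value with
probability at most $\delta_0$. Each Gaussian is at least $\tau/2$ in absolute value
with probability at most $2e^{-50L^2}\le\delta_0/(mn)$. If at most $B$ counts lie in
$[\tau,4\tau]$, then $\Delta(x)\ge\tau$, and the accuracy guarantee follows.

For privacy, let $x,x'$ be neighbors. If $\Delta$ vanishes at one of them, then on
both the list is empty except with probability $\delta_0$. Otherwise, each has at
most $B$ counts in $I$. The projected count of a pair can differ between $x$ and
$x'$ only if one of its two counts lies in $I$. So the vectors of projected counts
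are at Euclidean distance at most $\sqrt{2B}$.

Modify the second step, on both inputs, so that it treats every pair that occurs
in either $x$ or $x'$. This changes each output distribution by at most
$\delta_0$. The modified step is the Gaussian mechanism. It is
$(\eps/2,\delta_0)$-differentially private as soon as the standard deviation exceeds
$(2/\eps)\sqrt{2B}\sqrt{2\ln(1.25/\delta_0)}=O(\sqrt B\,L/\eps)$
\cite[Theorem~A.1]{DR14}, which holds for large $C$. Composing with the first step
proves the lemma.
\end{proof}
\end{document}
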